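\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\Heavy}{\mathrm{Heavy}}
\newcommand{\Bad}{\mathrm{Bad}}
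\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{The Limits of Model Averaging in\\ Overparameterized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study Gaussian linear regression when $n$ samples are split over $M$ nodes that communicate by averaging vectors, $T$ times in total. Between two averages, a node may run any algorithm that accesses its data through inner products, with unlimited time, memory and passes. We prove a problem-dependent lower bound: on a part of the spectrum that one node cannot resolve, every such method is no better than a polynomial of degree $O(T\log n)$ in the covariance. An accelerated iteration of distributed ridge regression (DRR) gives a matching worst-case upper bound. For eigenvalues at most $j^{-(1+r)}$ and a target of bounded norm, the largest number of nodes compatible with the centralized rate is therefore $n^{\frac{1+r}{2+r}}\,T^{\frac{2}{1+r}}$, up to logarithms and for $T$ up to a fixed power of $n$. We also show that no local solver improves on the worst-case guarantee of ridge regression by more than a logarithmic factor in local sample size and rounds.
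\end{abstract}

\section{INTRODUCTION}

When a data set is too large for one device, a common remedy is to train locally and to average. Local stochastic gradient descent (SGD), distributed ridge regression (DRR) and many distributed Newton methods follow this pattern. They differ in the local solver and in how often they average. Averaging reduces variance, but it does not reduce a bias shared by all nodes. The number of nodes can therefore not grow arbitrarily.

Nguyen, Kirst and M\"ucke \cite{NKM} quantify this for constant stepsize SGD with one final average, in overparameterized linear regression. For eigenvalues $j^{-(1+r)}$ and a target of bounded norm, they obtain the rate $n^{-(1+r)/(2+r)}$ with about $n^{1/(2+r)}$ nodes. With more nodes, the bias dominates. They also compare the sample complexities of local SGD and DRR, extending the single machine comparison of \cite{ZWB}; see \cite{WBK} for later single machine results. Sufficient conditions on the number of nodes are known for many kernel methods \cite{ZDW,LGZ,MB,LC}, including methods with several rounds \cite{LWZ}. Necessary conditions are known for particular estimators \cite{SC,LSC}.

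Each of these thresholds belongs to one algorithm or one family of algorithms. This leaves the underlying question open:
\begin{center}
\emph{How many nodes can model averaging use with the best possible local algorithm,\\ and how much does each further round add?}
\end{center}

Lower bounds from distributed optimization do not answer it. Those of \cite{AS} allow unlimited local computation, but use adversarial local objectives, and the authors point out that they do not apply to randomly split data. Those of \cite{LLMY,WBSS} concern first-order methods on specially designed objectives. With Gaussian data, every node sees every direction, and its Gram matrix contains information on all powers of the covariance \cite{KV}. Moreover, a node may reuse its data in every round, so that its later messages depend on averages computed from the same data.

\paragraph{Contributions.}
We answer the question for Gaussian design, up to logarithmic factors and for a polynomial range of $T$. Our main result, Theorem~\ref{thm:lower}, shows that a round of arbitrary local computation is worth at most $O(\log n)$ multiplications by the covariance, below a spectral level set by the local sample size. It holds for each target separately, and even for algorithms tuned with full knowledge of the problem. Its proof uses a Stein identity that remains valid conditionally on everything the nodes have seen.

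For polynomial decay we deduce that the optimal excess risk is
\[
n^{-\frac{1+r}{2+r}}+\frac1{T^2}\Big(\frac Mn\Big)^{1+r},
\]
so that the largest useful number of nodes is $n^{\frac{1+r}{2+r}}T^{\frac2{1+r}}$. The upper bound is attained by Chebyshev acceleration of averaged local ridge regressions, a combination of known ideas \cite{SSZ,ZX,WRXM}. For general regularly decaying spectra, we show that ridge regression is a nearly optimal local solver in the worst case.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the model and the class of algorithms. Section~\ref{sec:main} states the bounds and discusses them. Section~\ref{sec:comp} compares arbitrary local solvers with DRR. All proofs are in the Appendix.

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Euclidean or operator, Frobenius and trace norms, and $\|w\|_{\mathbf A}^2=\ip{w,\mathbf Aw}$. The orthogonal projection onto $V$ is $P_V$. For subspaces $U,V$, the space $U\otimes V$ consists of the matrices with columns in $U$ and rows in $V$. If a vector or matrix has $n$ rows, the subscript $m$ selects the rows of node $m$. The constants $c,C$ may change from line to line. They are absolute, except in statements about a class of problems, where they and the constants in $\lesssim$ may depend on the parameters of the class. We always take $n$ sufficiently large.

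\section{SETUP}\label{sec:setup}

\subsection{Linear regression}

Let $x$ take values in a separable Hilbert space, and let $y=\ip{w^*,x}+\epsilon$. The covariance $\bH=\E[x\otimes x]$ has finite trace, eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenvectors $v_j$. With $L(w)=\frac12\E(y-\ip{w,x})^2$, the excess risk is
\[
L(w)-L(w^*)=\tfrac12\|w-w^*\|_\bH^2 .
\]
Each of $M$ nodes holds $N=n/M$ independent samples. We denote the data matrix and the labels by $\bX,\bY$, and their local blocks by $\bX_m,\bY_m$.

\subsection{Averaging protocols}

\begin{definition}\label{def:protocol}
An \emph{averaging protocol} with $T$ rounds and precision $b\ge\log_2n$ computes
\[
g_t=\frac1M\sum_{m=1}^M\bX_m^\top\alpha_{t,m},\qquad t=1,\dots,T .
\]
Here $\alpha_t\in\mathbb Z^n$ has entries of modulus at most $2^b$. It is an arbitrary measurable function of an independent random seed and of
\begin{equation}\label{eq:view}
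\bY,\qquad(\bX_m\bX_m^\top)_{m\le M},\qquad(g_i,\bX g_i)_{i<t}.
\end{equation}
The output is any element of $\spn(g_1,\dots,g_T)$.
\end{definition}

A node that starts at zero and uses only linear combinations and inner products can form only combinations of its own covariates and of earlier averages, with coefficients determined by \eqref{eq:view}. Rescaling $g_t$, or adding earlier averages to it, does not change the span. Integrality thus only means that the coefficients of the messages are rounded to $b$ bits.

Up to this rounding, the definition covers local SGD with any stepsizes, momentum and number of passes, all local spectral regularization methods, and the methods of \cite{SSZ,ZX,WRXM,LWZ}. Every averaged or broadcast vector counts as one round. Nodes may keep any state and run different programs. They may pool all the scalars in \eqref{eq:view} for free, and the protocol may depend on $\bH$ and $w^*$.

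\subsection{Iterated DRR}

Let $\hat\bH_m=\bX_m^\top\bX_m/N$ and $\hat\bH=\bX^\top\bX/n$. Fix $\mu>0$ and an odd $T$, and put $\theta=T^2\mu$. Define
\[
z_0=\frac1M\sum_m(\hat\bH_m+\theta)^{-1}\frac{\bX_m^\top\bY_m}{N},\qquad
\bP=\frac1M\sum_m(\hat\bH_m+\theta)^{-1},\qquad
\nabla(z)=(\hat\bH+\mu)z-\frac{\bX^\top\bY}{n}.
\]
Thus $z_0$ is the usual DRR estimator. \emph{Iterated DRR} continues with
\begin{equation}\label{eq:alg}
z_1=z_0-\tfrac23\bP\nabla(z_0),\qquad z_{i+1}=2z_i-z_{i-1}-\tfrac43\bP\nabla(z_i),\qquad
\hat w=\frac1T\Big(z_0+2\sum_{i=1}^{(T-1)/2}z_i\Big).
\end{equation}
Evaluating $\nabla$ takes one round. So does applying $\bP$, because
\[
(\hat\bH_m+\theta)^{-1}g=\theta^{-1}\big(g-\bX_m^\top(\bX_m\bX_m^\top+N\theta)^{-1}\bX_mg\big).
\]
After rounding, this is an averaging protocol with $T$ rounds.

\section{MAIN RESULTS}\label{sec:main}

All results are proved under the following assumption.

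\begin{assumption}[Gaussian Model]\label{ass:gauss}
We have $x\sim\mathcal N(0,\bH)$, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma\ge0$.
\end{assumption}

The effective dimension is $\deff(\mu)=\tr[\bH(\bH+\mu)^{-1}]$.

\subsection{Upper Bound}

\begin{theorem}[Upper Bound for Iterated DRR]\label{thm:upper}
Suppose that $N\ge C(\deff(T^2\mu)+\log n)$ and $n\ge C\deff(\mu)$. There is an event $\Omega_0$ of probability at least $1-1/n$ such that
\[
\E\big[1_{\Omega_0}\,(L(\hat w)-L(w^*))\big]\le C\sum_j\min\{\lambda_j,\mu\}\ip{w^*,v_j}^2+C\sigma^2\,\frac{\deff(\mu)+1}{n}.
\]
This remains true with precision $b\ge C\log(nT+\lambda_1/\mu)$.
\end{theorem}

The right-hand side is a standard bound for ridge regression with parameter $\mu$ on all $n$ samples. Each node, however, only needs enough data to resolve the spectrum down to the level $T^2\mu$. The proof is in Appendix~\ref{app:upper}.

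\subsection{Lower Bound}

The lower bound requires one eigenspace that is too large for a single node to explore.

\begin{assumption}[Unresolved Spectrum]\label{ass:spec}
For a sufficiently large absolute constant $C_0$, the operator $\bH$ has
\begin{enumerate}
\item an eigenvalue $\theta$ of multiplicity at least $C_0(N+T^2+\log n)\log n$, and
\item distinct eigenvalues $\kappa_1,\dots,\kappa_k\in(0,\theta/C_0]$, each of multiplicity at least $C_0T^6b\log n$.
\end{enumerate}
The remaining spectrum is arbitrary. We write $\Pi_\ell$ for the eigenprojection of $\kappa_\ell$.
\end{assumption}

\begin{theorem}[Lower Bound for All Averaging Protocols]\label{thm:lower}
Let $T,b,k\le n$, and suppose Assumption~\ref{ass:spec} holds. For every $w^*$, every $\sigma\ge0$ and every averaging protocol with $T$ rounds and precision $b$, the output $\hat w$ satisfies, with probability at least $3/4$,
\[
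L(\hat w)-L(w^*)\ \ge\ \frac14\,\min_{\pi}\ \sum_{\ell=1}^k\kappa_\ell\,\pi(\kappa_\ell)^2\,\|\Pi_\ell w^*\|^2 .
\]
The minimum is over all polynomials $\pi$ with $\pi(0)=1$ and degree at most $CT\log n$.
\end{theorem}

Up to the constant, the right-hand side is the error of conjugate gradients on the population problem restricted to these eigenspaces, after $CT\log n$ steps. There is no additive error term, and the number of nodes enters only through $\log n$.

The proof, in Appendix~\ref{app:lower}, has three parts. First, the eigenspace of $\theta$ acts as a \emph{mask}: a small change of the local Gram matrices can be undone by moving the covariates within this eigenspace, without changing any earlier average. Second, integration by parts along such moves gives a Stein identity conditionally on \eqref{eq:view}, with a remainder that carries one more power of $\bH/\theta$. We repeat this $O(\log n)$ times, each time with a fresh part of the mask. It follows that a new average behaves like noise in all directions orthogonal to a short Krylov space of the earlier ones. Third, a dual certificate for the polynomial approximation problem survives the addition of such noise.

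\subsection{Optimal rates for specific distributions}

Let $1=\bar\lambda_1\ge\bar\lambda_2\ge\dots>0$ be summable and let $s\in(0,1]$. The class $\cP(\bar\lambda,s)$ consists of the problems with
\[
\sigma=1,\qquad\lambda_j\le\bar\lambda_j\ \text{ for all }j,\qquad\sum_j\lambda_j^{1-s}\ip{w^*,v_j}^2\le1 .
\]
The case $s=1$ is the condition $\|w^*\|\le1$. Let $\rho^*=\rho^*(M,N,T,b)$ be the infimum of all $\rho$ for which some averaging protocol has excess risk at most $\rho$ with probability at least $3/4$ on every problem in the class.

\begin{corollary}[Polynomial Decay]\label{cor:rate}
Let $\bar\lambda_j=j^{-a}$ with $a=1+r>1$. If $b\ge C\log n$ and $T^7b^2\le N$, then
\[
n^{-\frac{as}{as+1}}+\frac{(N^aT^2)^{-s}}{(\log n)^{s(a+2)}}\ \lesssim\ \rho^*\ \lesssim\ n^{-\frac{as}{as+1}}+(N^aT^2)^{-s}.
\]
\end{corollary}

The first term is the centralized rate. Comparing the two terms gives the number of nodes.

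\begin{corollary}[Maximal Number of Nodes]\label{cor:nodes}
Let $\bar\lambda_j=j^{-a}$, $b\ge C\log n$ and $T^9b^5=o(n^{1/(as+1)})$. Put
\[
M_{n,T}=n^{\frac{as}{as+1}}\,T^{\frac2a}.
\]
If $M\lesssim M_{n,T}$, then iterated DRR attains the centralized rate. If any averaging protocol attains it, then $M\lesssim M_{n,T}(\log n)^{1+2/a}$.
\end{corollary}

\subsection{Discussion}

\noindent{\bf Comparison to one-shot local SGD.}
Take $s=1$. The threshold $n^{1/(2+r)}$ of \cite{NKM} is smaller than the optimal one-shot threshold $n^{(1+r)/(2+r)}$, which plain DRR attains. For the spectrum $j^{-2}$ used in the experiments of \cite{NKM}, one-shot constant stepsize SGD can use $n^{1/3}$ nodes, the best one-shot method $n^{2/3}$ nodes, and the best method with $T$ rounds $n^{2/3}T$ nodes.

\medskip\noindent{\bf Comparison to distributed Newton methods.}
When the local samples resolve the relevant spectrum, the methods of \cite{SSZ,WRXM,LWZ} converge in logarithmically many rounds. One might hope that a few rounds of a better method would remove the restriction on $M$. Corollary~\ref{cor:nodes} excludes this. Polylogarithmically many rounds increase the number of nodes by at most a polylogarithmic factor over one-shot DRR.

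\medskip\noindent{\bf Comparison to matrix-vector lower bounds.}
A round returns the product of the kernel matrix $\bX\bX^\top$ with $\alpha_t$. Theorem~\ref{thm:lower} is thus a matrix-vector lower bound in which all diagonal blocks of the matrix are given for free. The lower bounds of \cite{Nem,SER,BHSW,CDL,DEM} concern algorithms without such side information. They exploit the freedom to rotate the unexplored part of the matrix, which the diagonal blocks remove. Reducing adaptive algorithms to polynomials is the theme of \cite{Nem,CDL}. Our integration by parts is related to the Stein--Haff identity for a single Wishart matrix \cite{Haff}.

\medskip\noindent{\bf Scope.}
The bounds match up to logarithms when $T^7b^2\le N$; we have not optimized the exponent $7$. Some restriction on $T$ is natural, since $T$ rounds can be spent on broadcasting $T$ samples. The lower bound does not cover coordinatewise operations. Nor does it cover a server that receives the $M$ messages separately, since such a server can collect $M$ raw samples in one round.

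\section{COMPARISON OF ARBITRARY LOCAL SOLVERS WITH DRR}\label{sec:comp}

The comparison in \cite{NKM} asks how many samples one distributed method needs in order to match another. We ask this for an arbitrary competitor of DRR, in the worst case over a class.

\begin{assumption}[Regular Decay]\label{ass:reg}
There is $A<\infty$ with $\sum_{j>i}\bar\lambda_j\le A\,i\,\bar\lambda_i$ for all $i\ge1$.
\end{assumption}

This holds for polynomial and for exponential decay.

\begin{theorem}[Comparison with DRR]\label{thm:comp}
Suppose Assumption~\ref{ass:reg} holds and $T^7b^2\le N$. Assume that some averaging protocol with parameters $M,N,T,b$ has excess risk at most $\rho$ with probability at least $3/4$ on every problem in $\cP(\bar\lambda,s)$. Then iterated DRR with $M$ nodes, $\lceil CN\log n\rceil$ samples per node and at most $T\log n+2$ rounds has excess risk at most $C\rho$ with probability at least $3/4$ on every problem in $\cP(\bar\lambda,s)$.
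\end{theorem}

The proof is in Appendix~\ref{app:comp}. The theorem is compatible with the observation in \cite{NKM} that SGD can beat ridge regression for particular targets.

\section{Summary}

We determined, up to logarithms and for a polynomial range of rounds, how the optimal risk of model averaging depends on the number of nodes and rounds in Gaussian linear regression. Local computation resolves about as many eigendirections as a node has samples. Below that level, progress in the worst case comes from communication, at the Chebyshev rate. It remains open to remove the logarithmic factors and to find the optimal risk when $T$ is comparable to $N$ or larger.

\appendix

\section{PROOFS SECTION 3 (BOUNDS FOR AVERAGING PROTOCOLS)}

\subsection{Proofs Upper Bound}\label{app:upper}

We use the following result of \cite{KL}. Let $\hat\Sigma$ be the sample covariance of $N$ centered Gaussian vectors with covariance $\Sigma\preceq\bI$. For $t\ge1$ and $\tr\Sigma+t\le N$, we have $\|\hat\Sigma-\Sigma\|\le C\sqrt{(\tr\Sigma+t)/N}$ with probability at least $1-e^{-t}$.

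\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Omega_0$ be the event that
\[
\tfrac12(\bH+\theta)\preceq\hat\bH_m+\theta\preceq\tfrac32(\bH+\theta)\ \text{ for all }m,\qquad
\tfrac12(\bH+\mu)\preceq\hat\bH+\mu\preceq\tfrac32(\bH+\mu).
\]
The cited bound, applied to $(\bH+\theta)^{-1/2}x$ and $(\bH+\mu)^{-1/2}x$, gives $\Prob(\Omega_0^c)\le(M+1)e^{-cN}\le1/n$.

\emph{Optimization error.} On $\Omega_0$ we have $\frac12(\bH+\theta)\preceq\bP^{-1}\preceq\frac32(\bH+\theta)$. Hence $\mathbf A=\frac13\bP(\hat\bH+\mu)$ is self-adjoint for the inner product of $\bP^{-1}$, with spectrum in $[0,1]$. Let $w_\mu$ be the zero of $\nabla$. Then \eqref{eq:alg} is the Chebyshev recursion in $\bI-2\mathbf A$ for $z_i-w_\mu$. Therefore $\hat w-w_\mu=\pi(\mathbf A)(z_0-w_\mu)$, where
\[
\pi(\sin^2\varphi)=\frac1T\Big(1+2\sum_{i=1}^{(T-1)/2}\cos2i\varphi\Big)=\frac{\sin T\varphi}{T\sin\varphi}.
\]
Since $\xi\,\pi(\xi)^2\le T^{-2}$ for $\xi\in[0,1]$, we get $\|\hat w-w_\mu\|^2_{\bH+\mu}\le9T^{-2}\|z_0-w_\mu\|^2_{\bH+\theta}$. Using $\bH+\theta\preceq T^2(\bH+\mu)$, we obtain for every $v$
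\begin{equation}\label{eq:opt}
\|\hat w-v\|^2_{\bH+\mu}\lesssim\|w_\mu-v\|^2_{\bH+\mu}+T^{-2}\|z_0-v\|^2_{\bH+\theta}.
\end{equation}

\emph{Statistical error.} With $\boldsymbol\epsilon$ the noise vector,
\[
w_\mu-v=(\hat\bH+\mu)^{-1}\big(\hat\bH(w^*-v)-\mu v+\bX^\top\boldsymbol\epsilon/n\big).
\]
In the norm of $\hat\bH+\mu$, the first two terms are at most $\|w^*-v\|_{\hat\bH}$ and $\sqrt\mu\|v\|$. Given $\bX$, the third has mean square $\sigma^2\tr[\hat\bH(\hat\bH+\mu)^{-1}]/n$. The expectation of this trace is at most $\deff(\mu)$, by concavity. Thus
\[
\E\big[1_{\Omega_0}\|w_\mu-v\|^2_{\bH+\mu}\big]\lesssim\|w^*-v\|_\bH^2+\mu\|v\|^2+\sigma^2\deff(\mu)/n .
\]
The same decomposition applies on each node with $\theta$ in place of $\mu$. The local noise terms are independent and centered given $\bX$, so the same bound holds for $z_0$ with $\theta$ in place of $\mu$. Insert both bounds in \eqref{eq:opt}, and let $v$ be the projection of $w^*$ on the eigenvectors with $\lambda_j\ge\mu$. This proves the claim in exact arithmetic.

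\emph{Rounding.} Rescale $x$ and $w^*$ so that $\mu=1$, and put $\gamma=nT+\lambda_1$. On $\Omega_0$, all operators in the algorithm, and $\bP^{-1}$, have norm at most $\gamma^C$. Rounding therefore perturbs $z_0$ by at most $\gamma^C2^{-b}\|\bY\|$, and step $i$ by at most $\gamma^C2^{-b}(\|\bY\|+\|z_i\|)$. A perturbation propagates through a Chebyshev polynomial of the first or second kind in $\bI-2\mathbf A$, which has norm at most $T$ for the inner product of $\bP^{-1}$. By induction, the output changes by at most $\gamma^C2^{-b}\|\bY\|$. Finally,
\[
\E\|\bY\|^2=n(\sigma^2+\|w^*\|_\bH^2)\le n\sigma^2+n\gamma\sum_j\min\{\lambda_j,1\}\ip{w^*,v_j}^2,
\]
so the change is absorbed in the bound when $b\ge C\log\gamma$.
\end{proof}

\subsection{Proofs Lower Bound}\label{app:lower}

\subsubsection{Decomposition of the design}

Rescale so that $\theta=1$. We use the parameters
\[
q=3T^2,\qquad J=\lceil C\log n\rceil,\qquad D=\lceil C(N+T^2+\log n)\rceil,\qquad d=\lceil CT^6b\log n\rceil,
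\]
with large constants specified below. In particular, $\sqrt N+\sqrt q\le\sqrt D/20$ and $D\ge10^4$.

Choose $2J$ mutually orthogonal subspaces of dimension $D$ in the eigenspace of $\theta$. The corresponding coordinates of $\bX$ are independent standard Gaussian $n\times D$ matrices, which we call \emph{masks}. We divide them into two groups of $J$. For a mask $\Xi$, let $w_\Xi$ be the corresponding component of $w^*$.

Choose a $d$-dimensional subspace $E_\ell$ of the eigenspace of $\kappa_\ell$ that contains $\Pi_\ell w^*$. From now on $\Pi_\ell$ denotes the projection onto $E_\ell$. Put $E=\bigoplus_\ell E_\ell$, $\Lambda=\bH|_E$ and $u=\Lambda^{1/2}P_Ew^*$. The coordinates of $\bX$ in $E$ are $Z\Lambda^{1/2}$, with $Z$ standard Gaussian.

We condition throughout on all other coordinates of $\bX$, on the noise and on the seed. Then \eqref{eq:view} is determined by the local Gram matrices and by
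\begin{equation}\label{eq:view2}
Zu,\quad Z^\top\alpha_i,\quad Z\Lambda Z^\top\alpha_i,\qquad\Xi w_\Xi,\quad\Xi^\top\alpha_i,\quad\Xi\Xi^\top\alpha_i\qquad(i<t,\ \text{all masks }\Xi).
\end{equation}

We use three standard facts.
\begin{itemize}
\item[(F1)] For a standard Gaussian $i\times j$ matrix with $i\le j$, all singular values lie within $\sqrt i+t$ of $\sqrt j$, with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
\item[(F2)] Let $W$ be a standard Gaussian matrix and $\cC$ a fixed subspace. Let the subspace $V$ be a function of the restriction $W^\top|_\cC$. Given $W^\top|_\cC$ and $W|_V$, the matrix $W$ is standard Gaussian on an affine space with direction $\cC^\perp\otimes V^\perp$.
\item[(F3)] Let $\omega$ be standard Gaussian on an affine space. Let $\psi$ be a locally Lipschitz tangent vector field such that $\psi$ and its derivative grow polynomially. Put $\dv^*\psi=\ip{\psi,\omega}-\dv\psi$. If the derivative of a polynomial map $\mathcal K$ along $\psi$ vanishes, then $\E[f(\mathcal K(\omega))\dv^*\psi]=0$ for every bounded measurable $f$.
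\end{itemize}
For (F3), let $f$ first be smooth with compact support. Then $f(\mathcal K)\dv^*\psi=\dv^*(f(\mathcal K)\psi)$, which has mean zero by integration by parts. Such $f$ determine a finite signed measure, so the general case follows.

\subsubsection{Heavy nodes, bad nodes and a good event}

A mask may fail to protect a node that dominates an average, or whose rows overlap with earlier averages. We show that there are few such nodes. Let $A_t=(\alpha_1,\dots,\alpha_t)$, with blocks $A_{t,m}$.

\begin{lemma}\label{lem:heavy}
For $\delta\in(0,1)$ there are increasing sets of nodes $\Heavy_t$, depending only on $A_t$, with $|\Heavy_T|\le CT^2b/\delta$ and the following property. Let $A_t^\circ$ be $A_t$ with the blocks in $\Heavy_t$ set to zero. If the columns of $Q$ are an orthonormal basis of $\ran A_t^\circ$, then $\|Q_m\|^2\le\delta$ for all $m$.
\end{lemma}

\begin{proof}
After appending each column, repeatedly declare the first violating node heavy and set its block to zero. The current matrix $A$ is integral, with $\|A\|^2\le Tn4^b\le16^b$. The product of the nonzero eigenvalues of $A^\top A$ is a positive integer. Hence each of them is at least $\varepsilon=16^{-bT}$.

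Consider the potential $\det(I+A^\top A/\varepsilon)\ge1$. Appending a column multiplies it by at most $1+16^b/\varepsilon$. If $\|Q_m\|^2=\|A_m(A^\top A)^\dagger A_m^\top\|>\delta$, then $\|A_m(A^\top A+\varepsilon)^{-1}A_m^\top\|>\delta/2$. Deleting this block multiplies the potential by
\[
\det\big(I-A_m(A^\top A+\varepsilon)^{-1}A_m^\top\big)\le1-\delta/2 .
\]
So there are at most $(2T/\delta)\log(1+16^{b(T+1)})$ deletions.
\end{proof}

For a mask $\Xi$ and $0\le t\le T$, define the increasing subspaces
\[
V_t(\Xi)=\spn(w_\Xi)+\Xi^\top\Big(\ran A_t+\sum_{i\le t}\ran A_i^\circ\Big),\qquad
F_{t,m}(\Xi)=V_t(\Xi)+\Xi_m^\top\ran A_{t,m}.
\]
Note that $\dim V_t\le q$.

\begin{lemma}\label{lem:good}
There is an absolute constant $C_1\ge1$ such that, with probability at least $1-CJMe^{-cD}$, every mask satisfies the following.
\begin{itemize}
\item[(G1)] All singular values of all $\Xi_m$ lie in $[0.9\sqrt D,\,1.1\sqrt D]$.
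\item[(G2)] For every subspace $F$ of dimension at most $q$, at most $C_1q$ nodes have $\|\Xi_mP_F\|>\sqrt D/4$.
\item[(G3)] For all $t,m$ and all $a\perp\ran A_{t,m}$, we have $\dist(\Xi_m^\top a,F_{t,m})\ge0.8\sqrt D\|a\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(G1) follows from (F1). For (G2), take a $\frac1{10}$-net of size at most $21^{Dq}$ in the operator norm unit ball of $D\times q$ matrices. For a fixed $O$ in the net, the events $\|\Xi_mO\|>\sqrt D/8$ are independent, each of probability at most $2e^{-cD}$. More than $C_1q$ of them occur with probability at most $(2Me^{-cD})^{C_1q}\le e^{-cC_1qD/2}$. For large $C_1$ this survives a union bound over the net. Then (G2) follows from (G1), since $\frac18+0.11<\frac14$.

For (G3), fix $\Xi$ and $m$. Condition on all data other than $\Xi_m$, and on $K=\Xi_m\Xi_m^\top$. Identify $\R^N$ with the first $N$ coordinates of $\R^D$. Then $\Xi_m=K^{1/2}P_{\R^N}O$ for a Haar distributed orthogonal $D\times D$ matrix $O$. The protocol and the spaces $V_t$ can be computed from adaptive queries to $O$. These are the left queries $O^\top K^{1/2}\alpha_{t,m}$, and at most $q$ right queries $Ov$, where $v$ runs through the vectors spanning the $V_t$.

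At every stage, $O$ is known on a subspace $F$, and is Haar distributed as a map from $F^\perp$ to $(OF)^\perp$. A right query outside $F$ thus enlarges $OF$ by a uniformly random direction. We may generate this direction from a fresh standard Gaussian vector $\zeta_i$. After round $t$ we have $F=F_{t,m}$, and therefore
\[
OF_{t,m}\subset K^{1/2}\ran A_{t,m}+\spn(\zeta_1,\dots,\zeta_q).
\]
By (F1), with probability $1-Ce^{-cD}$, every $\zeta$ in this span has $\|P_{\R^N}\zeta\|\le\|\zeta\|/4$. Then $\|\xi-\zeta\|^2\ge\frac{15}{16}\|\xi\|^2$ for all $\xi\in\R^N$. Apply this to $\xi=K^{1/2}(a-a')$ with $a'\in\ran A_{t,m}$. Under (G1), its norm is at least $0.9\sqrt D\|a\|$.
\end{proof}

Let $\Omega$ be the event of Lemma~\ref{lem:good}, and fix $\delta=1/(15C_1T^3)$. Put
\[
\Bad_t(\Xi)=\{m:\|\Xi_mP_{V_t}\|>\sqrt D/4\}
\]
if this set has at most $C_1q$ elements, as it does on $\Omega$. Otherwise put $\Bad_t(\Xi)=\emptyset$. Nodes in $\Heavy_t\cup\Bad_t(\Xi)$ are called \emph{exposed}, and the others \emph{regular}. Viewing local vectors as elements of $\R^n$, let
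\[
\cC_t(\Xi)=\ran A_t+\bigoplus_{m\text{ exposed}}\ran A_{t,m}.
\]

\subsubsection{Changing the Gram matrices with one mask}

This part is deterministic. Fix $t$, a value of $A_t$, and a set of at most $C_1q$ nodes in the role of $\Bad_t(\Xi)$. These determine $\cC=\cC_t$. Fix also a value of $\Xi^\top|_\cC$. It determines $V=V_t$, and $F_{t,m}$ for exposed $m$. Finally fix a value of $\Xi|_V$.

The matrices with these values form an affine space $\mathbb A$ with direction $\cC^\perp\otimes V^\perp$. Let $\mathbb A_0$ consist of the $\Xi\in\mathbb A$ that satisfy (G1), (G2), (G3) for this $t$ and exposed $m$, and $\|\Xi_mP_V\|\le\sqrt D/4$ for regular $m$. Define the cutoff
\[
\chi_\Xi=\big(1-\dist_F(\Xi,\mathbb A_0)\big)_+ .
\]

\begin{lemma}\label{lem:mask}
There are an absolute constant $C_2\ge1$ and fields $\psi(\Xi;a,z)\in\cC^\perp\otimes V^\perp$ with the following properties. They are bilinear in $a,z\in\cC^\perp$ and smooth in $\Xi$ near the support of $\chi_\Xi$. On this support,
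\[
\psi_m\Xi_m^\top+\Xi_m\psi_m^\top=a_mz_m^\top+z_ma_m^\top\quad\text{for all }m,\qquad\|\psi\|_F\le C_2\|a\|\|z\|,
\]
and $\dv^*\psi=a^\top S(\Xi)z$ for a matrix with $\|S(\Xi)\|\le C_2$.
\end{lemma}

\begin{proof}
Let $Q$ be as in Lemma~\ref{lem:heavy}. A vector $a$ lies in $\cC^\perp$ if and only if $a_m\perp\ran A_{t,m}$ for exposed $m$ and $\sum_{m\text{ regular}}Q_m^\top a_m=0$.

For regular $m$, let $W_m$ be the restriction of $\Xi_m$ to $V^\perp$. For exposed $m$, let $W_m$ be its restriction to $F_{t,m}^\perp$, viewed as a map into $(\ran A_{t,m})^\perp$. On the support of $\chi_\Xi$, every $W_m$ is onto, with singular values in $[\frac34\sqrt D,2\sqrt D]$. Put $K_m=W_mW_m^\top$.

We construct one field for each node $o$. It depends only on $(a_o,z_o)$, changes only the Gram matrix of node $o$, and takes values in $\cC^\perp\otimes V^\perp$. We show that its norm and its $\dv^*$ are at most $C\|a_o\|\|z_o\|$. Summing over $o$ and using Cauchy--Schwarz then proves the lemma. So let $\|a_o\|=\|z_o\|=1$.

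We repeatedly use that the maps $\Theta\mapsto U\Theta U'$ and $\Theta\mapsto U\Theta^\top U'$ have traces $\tr U\tr U'$ and $\ip{U,U'}$, respectively. Both have trace norm $\|U\|_1\|U'\|_1$.

\emph{Step 1: a local move.} Let $\phi$ be supported on block $o$, with $\phi_o=a_oz_o^\top K_o^{-1}W_o$. Then $\phi_o\Xi_o^\top=a_oz_o^\top$ and $\|\phi\|_F\le2/\sqrt D$. If $W_o$ has size $N_o\times D_o$, differentiation gives
\[
\dv^*\phi=a_o^\top z_o-(D_o-N_o-1)\,a_o^\top K_o^{-1}z_o,
\]
which is bounded by a constant. If $o$ is exposed, then $\phi\in\cC^\perp\otimes V^\perp$ and we are done. So let $o$ be regular. From now on, sums over $m$ run over the regular nodes unless stated otherwise.

\emph{Step 2: restoring the averages.} Let $P_m=I-W_m^\top K_m^{-1}W_m$, acting on $V^\perp$. For a matrix $\Theta$ with one row in $V^\perp$ for each column of $Q$, define
\[
(\cJ\Theta)_m=K_mQ_m\Theta P_m,\qquad\cL\Theta=Q^\top\cJ\Theta=\sum_m\Sigma_m\Theta P_m,\qquad\Sigma_m=Q_m^\top K_mQ_m,
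\]
with $\cJ\Theta=0$ on exposed blocks. Since $P_mW_m^\top=0$, a move in direction $\cJ\Theta$ changes no Gram matrix to first order, and $\ip{\cJ\Theta,\Xi}=0$.

The self-adjoint operator $\cL$ satisfies $\cL\succeq D/4$. To see this, apply (G2) to the row space $F$ of $\Theta$. All but $C_1q$ nodes have $\|\Xi_mP_F\|\le0.26\sqrt D$. For the regular ones among them, $\|P_mv\|^2\ge\frac78\|v\|^2$ on $F$. Heavy nodes have $Q_m=0$. Discarding the exceptional and the bad nodes, we find
\[
\ip{\Theta,\cL\Theta}=\sum_m\|K_m^{1/2}Q_m\Theta P_m\|_F^2\ge\tfrac9{16}\cdot\tfrac78\,D\,(1-2C_1q\delta)\|\Theta\|_F^2\ge\tfrac D4\|\Theta\|_F^2 .
\]
Now put
\[
\Psi=\cL^{-1}(Q_o^\top\phi_o),\qquad\psi=\phi-\cJ\Psi .
\]
Then $Q^\top\psi=0$, so $\psi\in\cC^\perp\otimes V^\perp$. Moreover $\|\Psi\|_F\le8\sqrt\delta\,D^{-3/2}$ and $\|\psi\|_F\le C/\sqrt D$.

\emph{Step 3: the divergence.} The formula for $\psi$ makes sense when the regular $W_m$ vary freely, with $V$ fixed. Its values still lie in $\cC^\perp\otimes V^\perp$. Hence its divergence on $\mathbb A$ equals its divergence in these free variables. It remains to bound $\dv(\cJ\Psi)$.

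The derivative of $P_m$ in direction $\Delta$ is
\[
-W_m^\top K_m^{-1}\Delta P_m-P_m\Delta^\top K_m^{-1}W_m .
\]
First hold $\Psi$ fixed. Differentiating $K_m$ and $P_m$ in $K_mQ_m\Psi P_m$ gives four terms. Three have trace zero, because $P_mW_m^\top=0$. The remaining one sums to
\[
-(\dim V^\perp-N)\,\Big\langle\Psi,\sum_mQ_m^\top W_m\Big\rangle .
\]
By the definition of $V$ we have $Q^\top\Xi P_{V^\perp}=0$. Hence $\sum_mQ_m^\top W_m=-\sum_{m\text{ bad}}Q_m^\top\Xi_mP_{V^\perp}$, which has Frobenius norm at most $2C_1q\sqrt{T\delta D}$. This contribution therefore has modulus at most $16C_1q\sqrt T\,\delta\le4$.

The dependence of $\Psi$ on the $W_m$ contributes the trace of the map that sends $\Theta$ to the derivative of $\Psi$ in direction $\cJ\Theta$. In this direction all $K_m$ are stationary. With $U_m=Q_m^\top W_m$, the map is
\[
\Theta\mapsto\cL^{-1}\Big(Q_o^\top a_oz_o^\top Q_o\,\Theta P_o+\sum_m\Sigma_m\Psi\big(U_m^\top\Theta P_m+P_m\Theta^\top U_m\big)\Big).
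\]
We have $\sum_m\tr\Sigma_m\le4DT$, $\|U_m\|\le2\sqrt{\delta D}$ and $\operatorname{rank}U_m\le T\le D$. So the trace norm of the map is at most
\[
\frac4D\Big(\delta D+4DT\cdot8\sqrt\delta D^{-3/2}\cdot2\sqrt{\delta D}\cdot2D\Big)\le CT\delta\le C .\qedhere
\]
\end{proof}

\subsubsection{A conditional Stein identity}

Lemma~\ref{lem:mask} applies only to vectors in $\cC^\perp$. We will therefore reveal $Z^\top$ on the spaces $\cC_t(\Xi)$, for one group of masks at a time, while the other group provides protection. Put $\cA_0=\{0\}$ and
\[
\cA_{2t-1}=\cA_{2t-2}+\sum_{\Xi\text{ in group }2}\cC_t(\Xi),\qquad
\cA_{2t}=\cA_{2t-1}+\sum_{\Xi\text{ in group }1}\cC_t(\Xi).
\]
For each mask, the nonempty sets $\Bad_t(\Xi)$ are nested. Hence
\[
\dim\cA_{2T}\le T+T\big(|\Heavy_T|+2JC_1q\big)\le p:=\lceil CT^6(b+J)\rceil .
\]
Let $i_0=\lceil2\log_2n\rceil$ and fix $d=500\,i_0p$, which is of the order announced above. We take $C_0\ge4C_2$, so that $C_2\|\Lambda\|\le\frac14$. Define
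\[
\mathcal U_\tau=\spn(u)+Z^\top\cA_\tau,\qquad
\mathcal N_\tau=\{v\in E:\ \Lambda^jv\perp\mathcal U_\tau\text{ for }0\le j\le J\}.
\]
Fix a step $0\le\tau<2T$. Let the $\nu$ columns of $B$ be an orthonormal basis of $\cA_{\tau+1}\ominus\cA_\tau$, chosen by a fixed rule. The newly revealed matrix is $G=B^\top Z$. We call an object \emph{predictable} if it is a function of $\cA_0,\dots,\cA_{\tau+1}$ and $Z^\top|_{\cA_\tau}$.

\begin{lemma}\label{lem:stein}
There are a random variable $\chi\in[0,1]$, equal to $1$ on $\Omega$, and random $\nu\times\nu$ matrices $R_0=I,R_1,\dots,R_{J-1}$ with $\|R_j\|\le C_2^j$, such that the following holds. Let $h:\R^\nu\otimes E\to\R^\nu\otimes\mathcal N_\tau$ be a predictable smooth map, with uniformly bounded derivative $h'$ and with $\|h(G)\|_F\le\|G\|_F$. Then
\[
\Big|\,\E\Big[\chi\Big(\ip{h(G),G}-\sum_{j<J}\tr\big(\Theta\mapsto R_j\,h'(G)[\Theta]\,\Lambda^j\big)\Big)\Big]\Big|\le n^{-5}.
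\]
\end{lemma}

\begin{proof}
If $\tau=2t-2$, the \emph{protecting} masks are those of group $1$, at time $t-1$. If $\tau=2t-1$, they are those of group $2$, at time $t$. Call them $\Xi^1,\dots,\Xi^J$. In both cases their spaces $\cC$ at that time are contained in $\cA_\tau$.

\emph{Step 1: removing adaptivity.} The \emph{branch} consists of $A_t$ and all bad sets that enter the definition of $\cA_{\tau+1}$. It takes finitely many values. Fix one value $\beta$, and compute all subspaces as if $\beta$ were the true branch. Condition on
\begin{itemize}
\item all masks of the other group,
\item $\Xi^\top|_\cC$ and $\Xi|_V$ for each protecting mask, and
\item $Z^\top|_{\cA_\tau}$ and the restriction of $Z$ to $\mathcal U_\tau+\Lambda\mathcal U_\tau$.
\end{itemize}
We do not condition on the event that the branch is $\beta$. By (F2), the matrices $Z,\Xi^1,\dots,\Xi^J$ are then independent standard Gaussians on affine spaces, and $B$ and $h$ are fixed.

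Under this conditioning, the indicator $1_\beta$ of the branch is a function of the local Gram matrices. Indeed, suppose the first $i<t$ queries agree with $\beta$. Then their answers \eqref{eq:view2} are fixed, so $\alpha_{i+1}$ depends only on the Gram matrices. If all queries agree with $\beta$, the bad sets in question are fixed as well. The Gram matrix of node $m$ is a fixed matrix plus
\begin{equation}\label{eq:gram}
Z_m\Lambda Z_m^\top+\sum_{j=1}^J\Xi_m^j(\Xi_m^j)^\top .
\end{equation}

\emph{Step 2: a field that preserves \eqref{eq:gram}.} Let $\psi^j$ and $S_j$ be given by Lemma~\ref{lem:mask} for $\Xi^j$, and let $\chi=\prod_j\chi_{\Xi^j}$. On the support of $\chi$, put
\[
\Phi_0=I,\qquad\Phi_j=P_{\cA_\tau^\perp}S_j^\top\Phi_{j-1},\qquad R_j=B^\top\Phi_jB .
\]
Off this support, put $R_j=0$ for $j\ge1$. Let $B_i$ be the columns of $B$ and $h_i$ the rows of $h=h(G)$. Define a field $\mathcal V$ by its components
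\[
\mathcal V_Z=\sum_{j<J}\Phi_jBh\Lambda^j,\qquad
\mathcal V_{\Xi^{j+1}}=-\sum_{i\le\nu}\psi^{j+1}\big(\Xi^{j+1};\,\Phi_jB_i,\ Z\Lambda^{j+1}h_i\big)\quad(0\le j<J).
\]
Since $h_i\in\mathcal N_\tau$, the component $\mathcal V_Z$ is tangent to the affine space of $Z$. For the same reason $Z\Lambda^{j+1}h_i\in\cA_\tau^\perp$. Also $\Phi_jB_i\in\cA_\tau^\perp$, so Lemma~\ref{lem:mask} applies. It shows that $\mathcal V_{\Xi^{j+1}}$ cancels the effect of the $j$-th term of $\mathcal V_Z$ on \eqref{eq:gram}. By (F3),
\begin{equation}\label{eq:ibp}
\E\big[1_\beta\,(\chi\dv^*\mathcal V-\ip{\nabla\chi,\mathcal V})\big]=0 .
\end{equation}

\emph{Step 3: telescoping.} The matrix $\Phi_j$ depends only on $\Xi^1,\dots,\Xi^j$. Hence the component $\mathcal V_{\Xi^{j+1}}$ contributes to $\dv^*\mathcal V$ exactly
\[
-\sum_i(\Phi_jB_i)^\top S_{j+1}Z\Lambda^{j+1}h_i=-\ip{\Phi_{j+1}Bh\Lambda^{j+1},Z}.
\]
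Adding the contribution of $\mathcal V_Z$, we obtain
\[
\dv^*\mathcal V=\ip{h,G}-\ip{\Phi_JBh\Lambda^J,Z}-\sum_{j<J}\tr\big(\Theta\mapsto R_jh'(G)[\Theta]\Lambda^j\big).
\]
The second term has modulus at most $4^{-J}\|Z\|_F^2$. On the intersection of the branch with $\Omega$ we have $\chi=1$, and hence $\nabla\chi=0$ almost everywhere. Elsewhere, $|\ip{\nabla\chi,\mathcal V}|\le C\sqrt n\|Z\|_F^2$, because each cutoff is $1$-Lipschitz and $\|\mathcal V_{\Xi^j}\|_F\le4^{-j}\sqrt\nu\|Z\|_F^2$.

Now evaluate $\chi$ and $R_j$ on the true branch, and sum \eqref{eq:ibp} over $\beta$. The quantity in the lemma is at most
\[
C\sqrt n\;\E\big[\|Z\|_F^2\,(4^{-J}+1_{\Omega^c})\big]\le Cn^{3/2}kd\,\big(4^{-J}+\Prob(\Omega^c)^{1/2}\big).
\]
The prefactor is polynomial in $n$ and $J$. Choosing the constants in $J$ and then in $D$ large makes this at most $n^{-5}$.
\end{proof}

Let $E_\ell'=E_\ell\ominus\Pi_\ell\,\mathcal U_\tau$ and $G_\ell=GP_{E_\ell'}$. Then $E_\ell'\subset\mathcal N_\tau$ and $\dim E_\ell'\ge d-p-1$. The next lemma says that $G$ behaves like a Gaussian matrix on $\mathcal N_\tau$.

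\begin{lemma}\label{lem:noise}
\begin{itemize}
\item[a)] If $\Sigma\succeq0$ is predictable, with range in $\mathcal N_\tau$ and $\tr\Sigma\le1$, then
\[
\E[1_\Omega\tr(G\Sigma G^\top)]\le\tfrac43\E\nu+n^{-5}.
\]
\item[b)] For each $\ell$, the probability that $\Omega$ holds and $G_\ell G_\ell^\top\succeq\frac d{16}I$ fails is at most $3n^{-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Apply Lemma~\ref{lem:stein} with $h(G)=G\Sigma$. The sum of traces is $\sum_j\tr R_j\,\tr(\Sigma\Lambda^j)\le\frac43\nu$.

b) Put $\eta=16/d$ and $\Gamma=(I+\eta G_\ell G_\ell^\top)^{-1}$, so that $\eta\Gamma G_\ell G_\ell^\top=I-\Gamma$. For $1\le i\le i_0$, take $h=\Gamma^iG_\ell$. Then $\ip{h,G}\le\frac d{16}\tr\Gamma^{i-1}$. For $\Theta$ with rows in $E_\ell'$,
\[
h'(G)[\Theta]=\Gamma^i\Theta-\eta\sum_{l=1}^i\Gamma^l\big(\Theta G_\ell^\top+G_\ell\Theta^\top\big)\Gamma^{i+1-l}G_\ell .
\]
The matrix $R=\sum_j\kappa_\ell^jR_j$ satisfies $\|R-I\|\le\frac13$. The sum of traces in Lemma~\ref{lem:stein} equals
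\[
\dim E_\ell'\,\tr(R\Gamma^i)-\sum_{l=1}^i\Big(\tr(R\Gamma^l)\tr\big(\Gamma^{i-l}(I-\Gamma)\big)+\tr\big(R\Gamma^i(I-\Gamma)\big)\Big).
\]
Since $\tr\Gamma^l\,\tr\Gamma^{i-l}\le\nu\tr\Gamma^i$ and $\nu\le p$, this is at least
\[
\Big(\tfrac23(d-p-1)-\tfrac43i_0(p+1)\Big)\tr\Gamma^i\ge\tfrac d2\tr\Gamma^i .
\]
Hence $\E[\chi\tr\Gamma^i]\le\frac18\E[\chi\tr\Gamma^{i-1}]+2n^{-5}/d$, which gives $\E[\chi\tr\Gamma^{i_0}]\le8^{-i_0}n+n^{-5}$. By Markov's inequality,
\[
\Prob\big(\Omega,\ \|\Gamma\|>\tfrac12\big)\le4^{-i_0}n+2^{i_0}n^{-5}\le3n^{-3}.
\]
Finally, $\|\Gamma\|\le\frac12$ is equivalent to $G_\ell G_\ell^\top\succeq\frac d{16}I$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathcal F_\tau$ be the space of polynomials $f$ with $f(0)=0$ and degree at most $1+(2T-\tau)J$. Let $e_0$ be the component of $u$ orthogonal to $\{f(\Lambda)u:f\in\mathcal F_0\}$. Then
\[
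\rho:=\|e_0\|^2=\min_{\pi(0)=1,\ \deg\pi\le2TJ+1}\ \sum_\ell\kappa_\ell\,\pi(\kappa_\ell)^2\|\Pi_\ell w^*\|^2 .
\]
We may assume $\rho>0$. We construct vectors $e_\tau$, predictable at step $\tau$, such that
\begin{equation}\label{eq:inv}
e_\tau\in\bigoplus_\ell\Pi_\ell\,\mathcal U_\tau,\qquad\ip{e_\tau,u}=\rho,\qquad e_\tau\perp f(\Lambda)\,\mathcal U_\tau\ \text{ for all }f\in\mathcal F_\tau .
\end{equation}
These properties hold for $\tau=0$.

Suppose they hold at step $\tau$. View $\mathcal F_{\tau+1}$ as a space of functions on $\{\kappa_1,\dots,\kappa_k\}$, and let $(f_i)$ be an orthonormal basis for the counting measure. Then $\sum_if_i(\kappa_\ell)^2\le1$ for each $\ell$. By \eqref{eq:inv}, each $f_i(\Lambda)e_\tau$ lies in $\mathcal N_\tau$. Hence Lemma~\ref{lem:noise}a) applies to
\[
\Sigma=\|e_\tau\|^{-2}\sum_if_i(\Lambda)e_\tau e_\tau^\top f_i(\Lambda).
\]
Put $\Delta_\tau=\tr(G\Sigma G^\top)$. If $G_\ell G_\ell^\top\succeq\frac d{16}I$ fails for some $\ell$, stop and set all later $\Sigma$ and $\Delta$ to zero. Otherwise define
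\[
y_\ell=\sum_if_i(\kappa_\ell)\,Gf_i(\Lambda)e_\tau\in\R^\nu,\qquad\xi=\sum_\ell G_\ell^\dagger y_\ell,\qquad e_{\tau+1}=e_\tau-\xi .
\]

We check \eqref{eq:inv} for $\tau+1$. The vector $G_\ell^\dagger y_\ell$ lies in the row space of $G_\ell$, which is contained in $E_\ell'\cap\Pi_\ell\,\mathcal U_{\tau+1}$. This gives the first property. It also shows that $\xi$ is orthogonal to $u$, to $e_\tau$ and to every $f(\Lambda)\mathcal U_\tau$. For $f\in\mathcal F_{\tau+1}$ we have
\[
Gf(\Lambda)\xi=\sum_\ell f(\kappa_\ell)y_\ell=Gf(\Lambda)e_\tau .
\]
Since $\mathcal U_{\tau+1}$ is spanned by $\mathcal U_\tau$ and the rows of $G$, the other two properties follow. Moreover,
\[
\|e_{\tau+1}\|^2=\|e_\tau\|^2+\|\xi\|^2\le\|e_\tau\|^2+\frac{16}d\sum_\ell\|y_\ell\|^2=\Big(1+\frac{16\Delta_\tau}d\Big)\|e_\tau\|^2 .
\]

The numbers $\nu$ sum to at most $p$ over all steps. By Lemma~\ref{lem:noise}a), $\E[1_\Omega\sum_\tau\Delta_\tau]\le2p$. By Lemma~\ref{lem:noise}b), the probability that $\Omega$ holds and the construction stops is at most $6Tk\,n^{-3}\le6/n$. So, with probability at least $0.9-6/n-\Prob(\Omega^c)\ge\frac34$, the construction is completed and $\sum_\tau\Delta_\tau\le20p$. In that case
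\[
\|e_{2T}\|^2\le e^{320p/d}\rho\le2\rho .
\]

The output has the form $\hat w=\bX^\top\alpha$ with $\alpha\in\ran A_T\subset\cA_{2T}$. Thus $\Lambda^{1/2}P_E\hat w=\Lambda Z^\top\alpha$ lies in $\Lambda\,\mathcal U_{2T}$, and is orthogonal to $e_{2T}$. We conclude that
\[
L(\hat w)-L(w^*)\ge\tfrac12\|\Lambda Z^\top\alpha-u\|^2\ge\frac{\ip{e_{2T},u}^2}{2\|e_{2T}\|^2}\ge\frac\rho4 .
\]
This proves the theorem. \qed

\subsection{Proofs Rates of Convergence}

\begin{proposition}\label{prop:worst}
Suppose $T^7b^2\le n$, and let $j^*=\lceil C(N+T^7b^2)\log n\rceil$. For every class $\cP(\bar\lambda,s)$,
\[
\rho^*\gtrsim\Big(\frac{\bar\lambda_{j^*}}{T^2\log^2n}\Big)^s\qquad\text{and}\qquad\rho^*\gtrsim\max_{i\ge1}\min\Big\{\bar\lambda_i^s,\frac in\Big\}.
\]
\end{proposition}

\begin{proof}
The second bound is the classical one and holds for all estimators. For $\bH=\bar\lambda_i\bI$ in dimension $i$, the class contains the ball $\|w^*\|_\bH^2\le\bar\lambda_i^s$. The Kullback--Leibler divergence between the samples under $w$ and $w'$ is $\frac n2\|w-w'\|_\bH^2$. The bound follows from Fano's inequality and the Varshamov--Gilbert lemma, or from the two-point bound for small $i$ \cite[Chapter 2]{Tsy}.

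For the first bound we place the target on Chebyshev nodes, as is classical for Krylov methods \cite{Nem}. Let $k-1$ be the largest degree allowed in Theorem~\ref{thm:lower}, so that $k\le n$. Put
\[
\theta=\bar\lambda_{j^*},\qquad\varphi_\ell=\frac{(2\ell-1)\pi}{4k},\qquad\kappa_\ell=\frac\theta{C_0}\sin^2\varphi_\ell\qquad(\ell\le k).
\]
Let $\bH$ have exactly these eigenvalues, with the multiplicities of Assumption~\ref{ass:spec}. Its rank is at most $j^*$, so $\lambda_j\le\bar\lambda_j$ for all $j$.

By Lagrange interpolation, every polynomial $f$ of degree less than $k$ satisfies $f(0)=\sum_\ell c_\ell f(\kappa_\ell)$, where $|c_\ell|=k^{-1}\cot\varphi_\ell$. Since $\sin\varphi_\ell\ge(2\ell-1)/(2k)$,
\[
S:=\sum_\ell|c_\ell|\kappa_\ell^{-s/2}\le2\Big(\frac{4C_0k^2}\theta\Big)^{s/2}\sum_\ell(2\ell-1)^{-1-s}\lesssim\Big(\frac{k^2}\theta\Big)^{s/2}.
\]
Let $\omega_\ell=|c_\ell|\kappa_\ell^{-s/2}/S$, and choose $w^*$ in these eigenspaces with $\|\Pi_\ell w^*\|^2=\kappa_\ell^{s-1}\omega_\ell$. The weights sum to one, so the problem lies in the class. If $f(0)=1$, Jensen's inequality gives
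\[
\sum_\ell\kappa_\ell f(\kappa_\ell)^2\|\Pi_\ell w^*\|^2\ge\Big(\sum_\ell\omega_\ell\kappa_\ell^{s/2}|f(\kappa_\ell)|\Big)^2=S^{-2}\Big(\sum_\ell|c_\ell f(\kappa_\ell)|\Big)^2\ge S^{-2}.
\]
Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The lower bound is Proposition~\ref{prop:worst}, with $i=\lceil n^{1/(as+1)}\rceil$. For the upper bound, we may assume that $T$ is odd. On the class, $\deff(\mu)\lesssim\mu^{-1/a}$ and $\sum_j\min\{\lambda_j,\mu\}\ip{w^*,v_j}^2\le\mu^s$. Apply Theorem~\ref{thm:upper} and Markov's inequality with
\[
\mu=\max\big\{n^{-a/(as+1)},\ CN^{-a}T^{-2}\big\}.
\]
This part uses only $N\ge C\log n$, $T\le n$ and $b\ge C\log n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nodes}]
If $M\lesssim M_{n,T}$, then $N\gtrsim n^{1/(as+1)}T^{-2/a}\ge C\log n$. The upper bound just proved then gives the centralized rate. Conversely, if $\rho^*\lesssim n^{-as/(as+1)}$, Proposition~\ref{prop:worst} yields
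\[
N+T^7b^2\gtrsim n^{1/(as+1)}\,T^{-2/a}(\log n)^{-1-2/a}.
\]
Since $T^{7+2/a}b^2(\log n)^{1+2/a}\le T^9b^5=o(n^{1/(as+1)})$, the term $T^7b^2$ is negligible. Substituting $N=n/M$ gives the claim.
\end{proof}

\section{PROOFS SECTION 4 (COMPARISON WITH DRR)}\label{app:comp}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We may assume $\rho\le1$, because the zero estimator has excess risk at most $\frac12$ on the class. Let $T'$ be the smallest odd integer with $T'\ge T\log n$, and let $\mu=(C'\rho)^{1/s}$. By Proposition~\ref{prop:worst}, we can choose $C'$ so that
\[
T'^2\mu\ge\bar\lambda_{j^*}\qquad\text{and}\qquad\mu^s>\min\{\bar\lambda_i^s,i/n\}\ \text{ for all }i .
\]
The first inequality and Assumption~\ref{ass:reg} give
\[
\deff(T'^2\mu)\le(1+A)j^*\lesssim N\log n .
\]
Let $i^*$ be the number of indices with $\bar\lambda_i\ge\mu$. The second inequality gives $i^*\le n\mu^s$ and $1\le n\mu^s$. Hence
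\[
\deff(\mu)+1\le(2+A)(i^*+1)\lesssim n\rho\le n .
\]
With $\lceil CN\log n\rceil$ samples per node and $T'$ rounds, both hypotheses of Theorem~\ref{thm:upper} therefore hold. Its bound is at most a constant times $\mu^s+(\deff(\mu)+1)/n\lesssim\rho$. Markov's inequality finishes the proof.
\end{proof}

\end{document}
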